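\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\ep{\varepsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Ec{\mathcal E}
\def\Lc{\mathcal L}
\def\Nc{\mathcal N}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\bh{\bar h}
\def\bP{\bar P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Id}{Id}

\begin{document}

\title{Sharp error estimates for entropic discretisations of the semigeostrophic shallow water equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove error estimates for the entropic optimal transport discretisation of the semigeostrophic shallow water equations introduced by Benamou, Cotter, Francis and Malamut. First, we show that the water height computed with regularisation $\ep$ on a grid of spacing $\delta$ is within $O(\ep+\delta)$ of the exact height in $L^2$. This replaces their bound $O(\sqrt{\ep\log(1/\ep)})$ by the optimal order. It holds on every bounded convex domain and for every compactly supported geostrophic measure, with dry regions allowed and no relation imposed between $\ep$ and $\delta$. Second, for $\delta\le\sqrt\ep$, we obtain the same order up to a logarithm for the height debiased by the Sinkhorn divergence. Third, we prove that both fully discrete schemes converge to regular solutions of the time-dependent problem, with order $3/4$ in $\ep$. For the scheme without debiasing we give a matching lower bound.
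\end{abstract}

\section{Introduction}

Rotating flows on large scales stay close to geostrophic balance, and the semigeostrophic (SG) equations model their slow evolution, including the formation of fronts \citep{hoskins}. In the shallow water version (SWSG), the state is a probability measure $\sigma$ in geostrophic coordinates. The water height $h$ is recovered from $\sigma$ by minimising the sum of an optimal transport (OT) cost and a quadratic potential energy, and the optimal plan gives the velocity that moves $\sigma$ \citep{CG}. A solver for the transport problem therefore yields a numerical method. For the incompressible SG equations, a semidiscrete solver was analysed by \citet{bourne} and an entropic one was proposed by \citet{BCM}. \citet{CM} showed that the latter converges along subsequences to weak solutions, without a rate in the regularisation parameter $\ep$.

\citet{BCFM} extended the entropic method to SWSG. Their convergence result (Proposition 5 there) bounds the $L^2$ error in the height by $C\sqrt{\ep\log(1/\ep)}$, with $C$ depending on $\sigma$. It also gives convergence of the velocity, without a rate, when the Brenier map is Lipschitz. They introduce a debiased problem, for which no error bound is proved, and they leave the convergence of the time-dependent scheme open.

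Finer results are known for transport between two prescribed marginals. \citet{MS} show that entropic plans are $O(\ep)$ suboptimal. For smooth uniformly convex Brenier potentials, \citet{GMS} obtain the rate $\ep\log(1/\ep)$ in $L^1$ for the sum of the entropic potentials, and \citet{KW} prove stability bounds for entropic maps. \citet{MP} find the first order term of the entropic map for smooth strongly log-concave marginals on $\R^d$. Without regularisation, \citet{openai}, \citet{LM} and \citet{ruan} prove that Brenier potentials from suitable fixed log-concave sources depend in a Lipschitz way on an arbitrary target. In the context of gradient flows, \citet{BC} compare the entropic and classical JKO schemes. In SWSG the source $h$ is itself the unknown. In general it is neither smooth nor log-concave, and its support may be disconnected.

In this paper we prove that, for all compactly supported $\sigma$ and $\sigma'$, the height computed on a grid of spacing $\delta$ satisfies
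\begin{equation}\label{main}
\|h_{\ep,\delta}[\sigma]-h[\sigma']\|_{L^2}\le \frac{\sqrt{2d}}{\kappa}\,\ep+C\delta+\frac{1}{\sqrt\kappa}\,W_2(\sigma,\sigma').
\end{equation}
Here $d$ is the dimension and $\kappa=g/f^2$, with $g$ the gravity and $f$ the Coriolis parameter. None of the three orders can be improved. We then treat the debiased height and the fully discrete dynamics. The strategy of linearising along a path and applying a Bochner formula is that of \citet{LM}. What replaces log-concavity of the source here is a Bochner inequality weighted by the height itself. The grid is handled by shrinking each cell continuously to its centre.

We work in convex domains with rigid walls, and assume that the discrete minimisation problems are solved exactly. Periodic boundary conditions are not treated. The time-dependent estimate holds as long as the exact solution is regular, whereas \eqref{main} needs no regularity.

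Section 2 sets up the exact and regularised problems. Section 3 contains the estimates for arbitrary $\sigma$, with and without debiasing. Section 4 is devoted to the time-dependent scheme.

\section{The SWSG problem and its entropic approximation}

\subsection{Optimal transport formulation}

Let $\Omega\subset\R^d$ be bounded, open and convex, and let $\mu$ be the Lebesgue measure on $\Omega$ normalised to have mass one. We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\KL$ for the relative entropy, and $c(x,y)=\frac12|x-y|^2$. Geostrophic measures $\sigma$ are compactly supported probability measures on $\R^d$. For a probability measure $\gamma$ on $\Omega\times\R^d$ with marginals $h_\gamma\mu$ and $\sigma$, the energy divided by $f^2$ is
\[
\Ec_0(\gamma)=\int c\,d\gamma+\frac\kappa2\|h_\gamma\|^2 .
\]
Minimisers exist and all have the same height, denoted by $h[\sigma]$ \citep{CG}. The Lagrangian SWSG system for the height $\bh_t$ and the physical and geostrophic positions $\X_t$, $\Y_t$ reads
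\begin{equation}\label{swsg}
\partial_t\Y_t=fJ(\Y_t-\X_t),\qquad \Y_t=\X_t+\kappa\nabla\bh_t(\X_t),\qquad \bh_t\mu=(\X_t)_\#(\bh_0\mu),
\end{equation}
with $\X_0=\Id$. Here $J$ is a fixed skew matrix, a quarter turn when $d=2$. Cullen's stability principle asks that $\frac12|x|^2+\kappa\bh_t$ be convex. We refer to Section 2 of \citet{BCFM} for the derivation.

\subsection{Entropic regularisation on a grid}

For $0<\delta\le1$, let $Tx$ be the centre of the cell containing $x$ in a Cartesian grid of spacing $\delta$. For $\delta=0$ let $T=\Id$. We fix a closed ball $B_R$, centred at the origin, containing $\Omega$, $T(\Omega)$ and the support of $\sigma$. A \emph{plan} is now a density $\gamma\ge0$ with respect to $\mu\otimes\sigma$ such that $\int\gamma(x,y)\,d\mu(x)=1$. Its height is $h_\gamma=\int\gamma\,d\sigma$. For $\ep>0$ we minimise
\begin{equation}\label{energy}
\Ec(\gamma)=\iint\big[c(Tx,y)+\ep\log\gamma\big]\gamma\,d\mu\,d\sigma+\frac\kappa2\|h_\gamma\|^2 .
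\end{equation}
This is the primal form of problem (3.1) of \citet{BCFM}, with kernel $e^{-c/\ep}$ and with $\mu$ replaced by the grid measure $T_\#\mu$. Grid functions are regarded as piecewise constant functions on $\Omega$. We denote the optimal height by $h_{\ep,\delta}[\sigma]$, and omit the index $\delta$ when $\delta=0$. The following facts are standard, and we include short proofs.

\begin{proposition}\label{basic}
Properties (i)--(iii) hold for any measurable $T:\Omega\to B_R$.
\begin{itemize}
\item[(i)] The minimiser $\gamma$ of \eqref{energy} exists and is the only solution of
\begin{equation}\label{OC}
\gamma=e^{(\psi(y)-c(Tx,y)-\kappa h(x))/\ep},\quad
\psi(y)=-\ep\log\int e^{-(c(Tx,y)+\kappa h(x))/\ep}d\mu(x),\quad h=h_\gamma .
\end{equation}
Every plan $\gamma'$ satisfies
\begin{equation}\label{gap}
\Ec(\gamma')-\Ec(\gamma)=\ep\KL(\gamma'|\gamma)+\frac\kappa2\|h_{\gamma'}-h\|^2 .
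\end{equation}
\item[(ii)] We have $h=H\circ T$ with $H\in C^\infty(\R^d)$ positive and $\kappa|\nabla H|\le2R$ on $B_R$. In particular $h\le1+4R^2/\kappa$.
\item[(iii)] If $\sigma_k\to\sigma$ weakly in $B_R$ and $\Omega_k\uparrow\Omega$, then $H_k\to H$ and $\psi_k\to\psi$ uniformly on $B_R$.
\item[(iv)] Let $T=\Id$, $h=h[\sigma]$ and $\psi_0(y)=\inf_{x\in\Omega}\{c(x,y)+\kappa h(x)\}$. As $\ep\to0$, $h_\ep\to h$ uniformly and $\Ec_0(\gamma_\ep)\to\min\Ec_0$. Moreover,
\begin{equation}\label{gap0}
\Ec_0(\gamma')-\min\Ec_0=\int(c+\kappa h-\psi_0)\,d\gamma'+\frac\kappa2\|h_{\gamma'}-h\|^2 .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $h\ge0$ in $L^2(\mu)$, define $\psi$ and $\gamma$ by the first two formulas in \eqref{OC}. The functional $\frac\kappa2\|h\|^2-\int\psi\,d\sigma$ is convex, continuous and coercive on this cone. At a minimiser, $h\ge h_\gamma$ with equality where $h>0$. Since $h_\gamma>0$, we get $h=h_\gamma$. For any solution of \eqref{OC}, substituting $c(Tx,y)=\psi-\kappa h-\ep\log\gamma$ in \eqref{energy} gives \eqref{gap} and $\Ec(\gamma)=\int\psi\,d\sigma-\frac\kappa2\|h\|^2$. Uniqueness follows.

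(ii) By \eqref{OC}, $h=H\circ T$, where $H$ is defined by
\begin{equation}\label{Phi}
\kappa H(X)+\ep\log H(X)=\Phi(X)-\tfrac12|X|^2,\quad
\Phi(X)=\ep\log\int e^{(X\cdot y-|y|^2/2+\psi(y))/\ep}d\sigma(y).
\end{equation}
The function $\Phi$ is smooth and convex with $|\nabla\Phi|\le R$, and $(\kappa+\ep/H)\nabla H=\nabla\Phi-X$. The bound on $h$ follows from $\int h\,d\mu=1$.

(iii) By (ii), the $H_k$ are relatively compact in $C(B_R)$. Every limit solves \eqref{OC} and \eqref{Phi}, and so equals $H$.

(iv) Let $\gamma_0$ minimise $\Ec_0$. Averaging $\gamma_0$ in $x$ over small cubes intersected with $\Omega$ gives a bounded plan, does not increase $\|h\|$, and changes the cost arbitrarily little. Since $\min\Ec_0\le\Ec_0(\gamma_\ep)\le\Ec(\gamma_\ep)$, both energies tend to $\min\Ec_0$. Strong convexity gives $h_\ep\to h$ in $L^2$, and the convergence is uniform by (ii). Hence $\psi_\ep\to\psi_0$ locally uniformly and $\min\Ec_0=\int\psi_0\,d\sigma-\frac\kappa2\|h\|^2$. This is equivalent to \eqref{gap0}.
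\end{proof}

The numerical velocity is $fJ\nabla\psi$, where $\nabla\psi(y)=y-\int Tx\,\gamma(x,y)\,d\mu(x)$.

\section{Error estimates for arbitrary geostrophic measures}

\subsection{Linearisation of the optimality system}

In this subsection and the next, $\sigma=\sum_jm_j\delta_{y_j}$ is a finite sum, with points that need not be distinct. We put $\gamma_j=\gamma(\cdot,y_j)$ and, for a family $F=(F_j)$ of functions on $\Omega$,
\[
\av{F}=\sum_jm_j\int F_j\,\gamma_j\,d\mu .
\]
Since $h=\sum_jm_j\gamma_j$, we have $\av{1/h}=1$.

Regard $\gamma$ as a function of $h\in L^\infty(\mu)$ through the first two formulas in \eqref{OC}. The derivative of $h\mapsto h-h_\gamma$ at the solution is
\begin{equation}\label{defL}
\Lc a=a+\frac\kappa\ep\sum_jm_j\gamma_jw_j,\qquad w_j=a-\int a\,\gamma_j\,d\mu .
\end{equation}
This operator differs from multiplication by $1+\kappa h/\ep$ by an operator of finite rank. It is injective, because $\int a\,\Lc a\,d\mu=\|a\|^2+\frac\kappa\ep\av{w^2}$. It is therefore invertible on $L^\infty(\mu)$, and its inverse preserves $C^\infty(\overline\Omega)$ when $T=\Id$.

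Let $\ep>0$, the points $y_j$ and the map $T\in L^\infty$ depend smoothly on a parameter $t$. By the implicit function theorem and uniqueness, so does $h$. Denote $t$-derivatives by dots and put $s_j=\dot\gamma_j/\gamma_j$. Then $\int s_j\gamma_j\,d\mu=0$ and $\sum_jm_j\gamma_js_j=\dot h$. Differentiating $\ep\log\gamma_j$ gives
\[
\ep s_j+\kappa\dot h=q_j+\text{const}_j,\qquad q_j=-\dot\ep\log\gamma_j-\partial_t\big[c(Tx,y_j)\big].
\]
Testing this against $s$, and against the family $w$ in \eqref{defL}, we obtain
\begin{equation}\label{tests}
\ep\av{s^2}+\kappa\|\dot h\|^2=\av{sq},\qquad\qquad \ep\int\dot h\,\Lc a\,d\mu=\av{wq}.
\end{equation}
The first identity will control the grid error and the second the entropic error.

\subsection{A Bochner inequality weighted by the height}

Suppose now that $T=\Id$ and that $\partial\Omega$ is smooth, with outward normal $\nu$. Set
\[
P=\tfrac12|x|^2+\kappa h,\qquad z_j=y_j-\nabla P,\qquad\text{so that}\quad \ep\nabla\gamma_j=\gamma_jz_j .
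\]
Differentiating $h=\sum_km_k\gamma_k$ twice and using $\kappa D^2h=D^2P-I$ gives
\begin{equation}\label{hess}
\ep(\kappa h+\ep)\,D^2P=\ep^2I+\kappa\sum_km_k\gamma_k\,z_k\otimes z_k .
\end{equation}
In particular $P$ is convex, so the entropic height obeys Cullen's principle exactly.

Let $w_j\in C^\infty(\overline\Omega)$ be any family with $\int w_j\gamma_j\,d\mu=0$. Solving a Neumann problem for each $j$, we find gradient fields $\eta_j\in C^\infty(\overline\Omega)$ with $\ep\dv(\gamma_j\eta_j)=\gamma_jw_j$ in $\Omega$ and $\eta_j\cdot\nu=0$ on $\partial\Omega$. For every smooth family $F$, integration by parts gives
\begin{equation}\label{ibp}
\av{wF}=-\ep\av{\eta\cdot\nabla F},\qquad\text{and in particular}\qquad \av{w\log\gamma}=\ep\av{\dv\eta}.
\end{equation}
Part (i) below is a weighted Bochner--Reilly formula, of a type familiar in geometry \citep[see][]{QX}. Part (ii) uses the structure of the shallow water problem. Matrices carry the Frobenius norm.

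\begin{proposition}\label{bochner}
The fields $\eta_j$ have the following properties.
\begin{itemize}
\item[(i)] For every nonnegative $\chi\in C^\infty(\overline\Omega)$,
\begin{equation}\label{B}
\ep^2\av{\chi|D\eta|^2}+\av{\eta\cdot(\ep\chi D^2P-\ep^2D^2\chi)\eta}\le-\av{\chi w^2}-2\ep\av{\chi\,\eta\cdot\nabla w}.
\end{equation}
In particular, $\ep^2\av{|D\eta|^2}\le\av{w^2}$.
\item[(ii)] If $w$ is given by \eqref{defL} with $a\in C^\infty(\overline\Omega)$, then
\[
\kappa\av{h|D\eta|^2}+2\av{|\eta|^2}\le\frac2\kappa\|\Lc a\|^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) We drop the index $j$. Differentiating $w=\ep\dv\eta+z\cdot\eta$, and recalling that $D\eta$ is symmetric, we find
\[
\gamma\nabla w=\ep\dv(\gamma D\eta)-\gamma D^2P\,\eta .
\]
Multiply by $\ep\chi\eta$ and integrate by parts. The boundary integrand is $\ep^2\chi\gamma\,\nu\cdot D\eta\,\eta$. Since $\eta$ is tangent and $\Omega$ is convex, $\nu\cdot D\eta\,\eta=-\eta\cdot D\nu\,\eta\le0$. Thus
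\[
\ep\av{\chi\,\eta\cdot\nabla w}\le-\ep^2\av{\chi|D\eta|^2}-\ep^2\av{\nabla\chi\cdot D\eta\,\eta}-\ep\av{\chi\,\eta\cdot D^2P\,\eta}.
\]
Next, $\nabla\chi\cdot D\eta\,\eta=\eta\cdot\nabla(\eta\cdot\nabla\chi)-\eta\cdot D^2\chi\,\eta$. Using \eqref{ibp} with $F=\eta\cdot\nabla\chi$ and then with $F=\chi w$,
\[
-\ep^2\av{\eta\cdot\nabla(\eta\cdot\nabla\chi)}=\ep\av{w\,\eta\cdot\nabla\chi}=-\av{\chi w^2}-\ep\av{\chi\,\eta\cdot\nabla w}.
\]
This proves \eqref{B}. For $\chi=1$ the right side of \eqref{B} equals $\av{w^2}$, and $D^2P\ge0$.

(ii) Choose $\chi=\kappa h+2\ep$. Then $D^2\chi=D^2P-I$, and \eqref{hess} gives
\begin{equation}\label{matrix}
\ep\chi D^2P-\ep^2D^2\chi=2\ep^2I+\kappa\sum_km_k\gamma_k\,z_k\otimes z_k .
\end{equation}
Since $\nabla w_j=\nabla a$ and $\av{w^2}=-\ep\av{\eta\cdot\nabla w}$, the right side of \eqref{B} equals
\[
2\ep\av{w^2}-\kappa\av{hw^2}-2\ep\kappa\av{h\,\eta\cdot\nabla a}.
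\]
Put $b=\Lc a-a$. Differentiating \eqref{defL} gives $\ep^2\nabla b=\ep\kappa h\nabla a+\kappa\sum_km_k\gamma_kw_kz_k$. Also, $-\ep\av{\eta\cdot\nabla b}=\av{wb}=\frac\ep\kappa\|b\|^2$. Therefore
\[
-2\ep\kappa\av{h\,\eta\cdot\nabla a}=\frac{2\ep^2}\kappa\|b\|^2+2\kappa\sum_{j,k}m_jm_k\int w_k\,(z_k\cdot\eta_j)\,\gamma_j\gamma_k\,d\mu .
\]
Finally, $\av{hw^2}=\sum_{j,k}m_jm_k\int w_k^2\,\gamma_j\gamma_k\,d\mu$. These two double sums and the one coming from \eqref{matrix} form a square, and \eqref{B} becomes
\begin{multline*}
\ep^2\av{\chi|D\eta|^2}+2\ep^2\av{|\eta|^2}+\kappa\sum_{j,k}m_jm_k\int(w_k-z_k\cdot\eta_j)^2\gamma_j\gamma_k\,d\mu\\
\le2\ep\av{w^2}+\frac{2\ep^2}\kappa\|b\|^2 .
\end{multline*}
Since $\|\Lc a\|^2=\|a\|^2+\frac{2\kappa}\ep\av{w^2}+\|b\|^2$, the right side is at most $\frac{2\ep^2}\kappa\|\Lc a\|^2$.
\end{proof}

\subsection{First order accuracy of the water height}

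We can now prove \eqref{main}, which is the sum of the two bounds below. For $\ep=0$, $h_\ep[\sigma]$ means $h[\sigma]$.

\begin{theorem}[Height error]\label{height}
Let $\Omega$ be bounded, open and convex, and let $\sigma,\sigma'$ be compactly supported probability measures.
\begin{itemize}
\item[(i)] For all $\ep,\ep'\ge0$,
\[
\kappa^2\|h_\ep[\sigma]-h_{\ep'}[\sigma']\|^2\le2d\,(\ep-\ep')^2+\kappa\,W_2^2(\sigma,\sigma').
\]
\item[(ii)] For all $\ep>0$ and $0\le\delta\le1$, $\|h_{\ep,\delta}[\sigma]-h_\ep[\sigma]\|\le C\delta$, where $C$ depends only on $\Omega$, $R$ and $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Proposition \ref{basic} (iii)--(iv), we may assume that $\ep,\ep'>0$, that $\partial\Omega$ is smooth and that both measures are finitely supported. Write an optimal coupling as $\sum_jm_j\delta_{(y_j,y_j')}$. Interpolate linearly between $(\ep,y_j)$ and $(\ep',y_j')$ for $t\in[0,1]$, so that $\av{|\dot y|^2}=W_2^2(\sigma,\sigma')$. Up to a constant, $q_j=-\dot\ep\log\gamma_j+x\cdot\dot y_j$. For smooth $a$, \eqref{tests} and \eqref{ibp} give
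\[
\int\dot h\,\Lc a\,d\mu=-\dot\ep\av{\dv\eta}-\av{\eta\cdot\dot y}.
\]
Because $\av{1/h}=1$, we have $\av{\dv\eta}^2\le d\av{h|D\eta|^2}$. The Cauchy--Schwarz inequality and Proposition \ref{bochner} (ii) yield
\[
\Big(\int\dot h\,\Lc a\,d\mu\Big)^2\le\Big(\frac{d\,\dot\ep^2}\kappa+\frac{\av{|\dot y|^2}}2\Big)\frac2\kappa\|\Lc a\|^2 .
\]
As $\Lc a$ ranges over all of $C^\infty(\overline\Omega)$, we obtain $\kappa^2\|\dot h\|^2\le2d\,\dot\ep^2+\kappa\av{|\dot y|^2}$. We conclude by integrating in $t$.

(ii) Again we may assume that $\sigma$ is finitely supported. Keep $\ep$ and $\sigma$ fixed and use the maps $T_t=(1-t)\Id+tT$, $t\in[0,1]$. Then $q_j=(Tx-x)\cdot(y_j-T_tx)$. Let $\Phi$ be the convex function \eqref{Phi} at parameter $t$. Given $x$, the points $y_j$ with weights $m_j\gamma_j(x)/h(x)$ have mean $\bar y(x)=\nabla\Phi(T_tx)$ and covariance $\ep D^2\Phi(T_tx)$. Since $|Tx-x|\le\sqrt d\,\delta$, the first identity in \eqref{tests} and Young's inequality give
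\begin{align*}
\ep\av{s^2}+\kappa\|\dot h\|^2&=\av{s\,(Tx-x)\cdot(y-\bar y)}+\int\dot h\,(Tx-x)\cdot(\bar y-T_tx)\,d\mu\\
&\le\ep\av{s^2}+C\delta^2\int(\Delta\Phi)(T_tx)\,h\,d\mu+C\delta\|\dot h\| .
\end{align*}
The map $T_t$ acts on each coordinate separately, by a nondecreasing function with slope $1-t$ between its jumps. Along a line parallel to the $i$th axis, $(\partial_i\Phi)(T_tx)$ is therefore nondecreasing, takes values in $[-R,R]$, and has derivative $(1-t)(\partial_{ii}\Phi)(T_tx)$ almost everywhere. The integral of $(\partial_{ii}\Phi)(T_tx)$ along the line is thus at most $2R/(1-t)$. By Fubini's theorem and the bound on $h$ in Proposition \ref{basic} (ii),
\[
\int(\Delta\Phi)(T_tx)\,h\,d\mu\le\frac C{1-t}.
\]
Hence $\|\dot h\|\le C\delta(1-t)^{-1/2}$, which is integrable on $[0,1]$.
\end{proof}

\begin{remark}[Optimality]
Take $\sigma=\delta_y$. Then $\kappa h=(\psi_0(y)-c(\cdot,y))_+$ and $\kappa h_\ep+\ep\log h_\ep=\psi_\ep(y)-c(\cdot,y)$. On a closed ball $B\subset\Omega\cap\{h>0\}$, the function $\kappa(h_\ep-h)+\ep\log h_\ep$ is constant, so
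\[
\liminf_{\ep\to0}\frac\kappa\ep\|h_\ep-h\|\ge\inf_{k\in\R}\|\log h-k\|_{L^2(B,\mu)}>0 .
\]
Piecewise constant functions cannot approximate this paraboloid to better than order $\delta$. If its support lies inside $\Omega$, moving $y$ translates $h$, and $\kappa\|\partial_1h\|^2=-\int(x_1-y_1)\partial_1h\,d\mu=1$. So the coefficient of $W_2$ in \eqref{main} is also the best possible.
\end{remark}

The same tools give rates for the physical energy and for the velocity. Parts (i) and (ii) are shallow water counterparts of estimates of \citet{MS}. Part (ii) quantifies Proposition 5 (iii) of \citet{BCFM}. Part (iii) concerns the geostrophic velocity $f\kappa J\nabla h$ in physical coordinates, and needs no hypothesis on the Brenier map.

\begin{proposition}\label{wind}
Let $\delta=0$ and $h=h[\sigma]$.
\begin{itemize}
\item[(i)] $\Ec_0(\gamma_\ep)-\min\Ec_0\le d\,\ep$.
\item[(ii)] If the Brenier potential $Q=\frac12|y|^2-\psi_0$ has an $L$-Lipschitz gradient on $\R^d$, then $\|\nabla\psi_\ep-\nabla\psi_0\|_{L^2(\sigma)}\le\sqrt{2Ld\,\ep}$.
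\item[(iii)] In all cases, $\|\nabla h_\ep-\nabla h\|\le C\ep^{1/3}$, with $C$ depending only on $\Omega$, $R$ and $\kappa$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Proposition \ref{basic} it suffices to show that $\partial_\ep\Ec_0(\gamma_\ep)\le d$ for finitely supported $\sigma$ and smooth $\Omega$. Here $q=-\log\gamma$, and $\partial_\ep\Ec_0(\gamma_\ep)=\av{s(c+\kappa h_\ep)}=\ep\av{sq}$. Applying \eqref{ibp} and Proposition \ref{bochner} (i) with $w=s$ gives $\av{sq}^2\le d\av{s^2}$. (This is the known varentropy bound for log-concave densities; see \citealp{FMW}.) By \eqref{tests}, $\ep\av{s^2}\le\av{sq}$, and hence $\ep\av{sq}\le d$.

(ii) We argue as in \citet{BCFM}. For $x\in\Omega$ and every $y'$ we have $\frac12|x|^2+\kappa h(x)\ge x\cdot y'-Q(y')$. Taking $y'=y+(x-\nabla Q(y))/L$ gives $c+\kappa h-\psi_0\ge|x-\nabla Q(y)|^2/(2L)$. Now use \eqref{gap0}, part (i) and Jensen's inequality.

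(iii) By \eqref{hess} and passage to the limit, $\frac12|x|^2+\kappa h_\ep$ and $\frac12|x|^2+\kappa h$ are convex and $3R$-Lipschitz on $\Omega$. Any two such functions satisfy $\|\nabla P_1-\nabla P_2\|\le C(\Omega,R)\|P_1-P_2\|^{1/3}$ \citep[Proposition 4.1]{DM}. Apply Theorem \ref{height} (i).
\end{proof}

\subsection{Debiasing with the Sinkhorn divergence}

For the rest of the paper we assume that
\begin{equation}\label{range}
0<\ep\le1/3,\qquad0\le\delta\le\sqrt\ep .
\end{equation}
This includes the scaling $\delta=\ep$ used in the computations of \citet{BCFM}. A \emph{block} is the intersection of $\Omega$ with a cell of a fixed grid of spacing $\sqrt\ep$. There are at most $C\ep^{-d/2}$ blocks.

Let $\OT_\ep$ be the entropic cost with the product of the marginals as reference measure, and let
\[
\mathcal S_\ep(\alpha,\sigma)=\OT_\ep(\alpha,\sigma)-\tfrac12\OT_\ep(\alpha,\alpha)-\tfrac12\OT_\ep(\sigma,\sigma).
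\]
We use two facts from \citet{feydy}. On a compact set, $\mathcal S_\ep$ is nonnegative, weakly continuous and convex in each argument. Also, $\OT_\ep(\alpha,\alpha)$ has a continuous symmetric dual potential.

By the first fact, there is a unique probability density $h^D_{\ep,\delta}[\sigma]$ minimising $\mathcal S_\ep(T_\#(h\mu),\sigma)+\frac\kappa2\|h\|^2$. This is the debiased height. Let $K$ be the integral operator on $(\Omega,\mu)$ with the positive semidefinite kernel $\ep^{-d/2}e^{-c(Tx,Tx')/\ep}$. By the second fact, each probability density $h\in L^2(\mu)$ can be written as $h=u\,Ku$ with $u\ge0$ comparable to $h$. We set
\[
\Nc(h)=\ep\int h\log u\,d\mu .
\]
For $\alpha=T_\#(h\mu)$ we then have $\frac12\OT_\ep(\alpha,\alpha)=\Nc(h)-\ep\int h\log h\,d\mu+\text{const}$. Hence $h^D_{\ep,\delta}[\sigma]$ is the height of the plan $\gamma^D$ minimising $\Ec(\gamma)-\Nc(h_\gamma)$. This is problem (3.16) of \citet{BCFM}.

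\begin{proposition}\label{self}
Let $h,h'\in L^2(\mu)$ be probability densities with $\inf h>0$. Then, with $C$ depending only on $\Omega$,
\[
\Nc(h')-\Nc(h)\le\ep\KL(h'|h)+C\ep\|h'-h\|+\ep\int(h-h')_+\log^+(1/h)\,d\mu .
\]
\end{proposition}

\begin{proof}
The left side is $\ep\int h'\log(u'/u)\,d\mu+\ep\int(h'-h)\log u\,d\mu$. By Jensen's inequality,
\[
\int h'\log\frac{u'}u\,d\mu-\KL(h'|h)=\int h'\log\frac{Ku}{Ku'}\,d\mu\le\log\int u'Ku\,d\mu\le0 .
\]
The last step is the Cauchy--Schwarz inequality for $K$, since $\int uKu\,d\mu=\int u'Ku'\,d\mu=1$. For the second integral, $1/u=Ku/h$ gives
\[
(h'-h)\log u\le|h'-h|\,(\log^+u+\log^+Ku)+(h-h')_+\log^+(1/h).
\]
As $(\log^+t)^2\le t$, it remains to bound $u$ and $Ku$ in $L^1(\mu)$. By \eqref{range}, the kernel of $K$ is at least $\ep^{-d/2}/C$ when $x$ and $x'$ lie in the same block $B$. Thus $\sum_B(\int_Bu\,d\mu)^2\le C\ep^{d/2}$, and the Cauchy--Schwarz inequality over the blocks gives $\int u\,d\mu\le C$. Since $K1\le C$, we also have $\int Ku\,d\mu\le C$.
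\end{proof}

\begin{theorem}[Debiased height error]\label{debiased}
Under \eqref{range}, for every compactly supported $\sigma$,
\[
\|h^D_{\ep,\delta}[\sigma]-h_{\ep,\delta}[\sigma]\|\le C\ep\log(1/\ep),
\]
where $C$ depends only on $\Omega$ and $\kappa$. Hence \eqref{main} holds for the debiased height, with its first term replaced by $C\ep\log(1/\ep)$.
\end{theorem}

\begin{proof}
Write $h'$ and $h$ for the two heights, and $\Delta=\|h'-h\|$. By \eqref{gap} and the minimality of $\gamma^D$,
\[
\ep\KL(\gamma^D|\gamma)+\frac\kappa2\Delta^2\le\Nc(h')-\Nc(h).
\]
We apply Proposition \ref{self} and use $\KL(h'|h)\le\KL(\gamma^D|\gamma)$. The last integral in that proposition is at most $\Delta\log(1/\ep)$ on $\{h\ge\ep\}$. On $\{h<\ep\}$ its integrand is at most $h\log(1/h)\le\ep\log(1/\ep)$. So $\Delta^2\le C\ep\log(1/\ep)(\Delta+\ep)$.
\end{proof}

We do not know whether this logarithm can be removed.

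\section{Convergence of the fully discrete scheme}

\subsection{Regular states and Gaussian couplings}

We compare the scheme with states satisfying a quantitative form of Cullen's principle.

\begin{assumption}\label{reg}
For some $\lambda>0$, the probability density $\bh$ and the potential $\bP=\frac12|x|^2+\kappa\bh$ satisfy $\bh\ge\lambda$, $D^2\bP\ge\lambda I$ and $\|\bh\|_{C^{2,1}(\overline\Omega)}\le1/\lambda$.
\end{assumption}

Constants may now depend on $\Omega$, $\kappa$ and $\lambda$. The norms of $L^2(\mu)$ and $L^2(\bh\mu)$ are equivalent. We label parcels by their exact physical position $\xi\in\Omega$. A \emph{coupling} is a probability density $\pi(x,\xi)$ with respect to $\mu\otimes\mu$ whose second marginal is $\bh$. Its first marginal is denoted by $h_\pi$. We write
\[
\omega=\ep^{3/4}+\delta,\qquad v=x-\xi,\qquad r(x)=\operatorname{dist}(x,\partial\Omega)/\sqrt\ep .
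\]
The next statement combines a Gaussian approximation in the manner of \citet{pal}, a Metropolis symmetrisation, and the block approximation of \citet{CDPS}.

\begin{proposition}\label{gauss}
Let $A(\xi)\ge I/C$ be a bounded Lipschitz field of symmetric matrices on $\Omega$. Let $\Gamma$ be a measurable function on $\Omega^2$ with
\begin{equation}\label{Gam}
\Gamma\ge|v|^2/C-C\delta^2,\qquad|\Gamma-\tfrac12v\cdot A(\xi)v|\le C(|v|^3+\delta|v|).
\end{equation}
Define the coupling $\rho=\bh(\xi)e^{-\Gamma/\ep}/Z(\xi)$, where $Z(\xi)=\int e^{-\Gamma/\ep}d\mu(x)$.
\begin{itemize}
\item[(i)] For $F\in C^{1,1}(\overline\Omega;\R^d)$ and every coupling $\pi$,
\[
\big\|\E_\pi[F(x)-F(\xi)\mid\xi]\big\|^2\le C_F\big(\ep\KL(\pi|\rho)+\omega^2\big).
\]
\item[(ii)] There is a symmetric coupling $\rho'$ with $\ep\KL(\rho'|\rho)\le C\omega^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\ell=1+|v|/\sqrt\ep$ and $\vartheta=(1+r)^{-1}+\delta/\sqrt\ep$. Then $\vartheta\ge\sqrt\ep/C$ and $\vartheta(x)\le\ell\vartheta(\xi)$. The level sets of $r$ bound convex subsets of $\Omega$, so their areas are at most that of $\partial\Omega$. The coarea formula gives $\ep\|\vartheta\|^2\le C\omega^2$.

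By \eqref{Gam}, $|\Gamma-\frac12v\cdot A(\xi)v|\le C\ep\ell^3\vartheta(\xi)$ for $x\in\Omega$. For $x\notin\Omega$ we have $\ell\vartheta(\xi)\ge1$. Hence, for all $x\in\R^d$,
\begin{equation}\label{laplace}
\big|\mathbf 1_\Omega(x)e^{-\Gamma/\ep}-e^{-v\cdot A(\xi)v/(2\ep)}\big|\le C\ell^3\vartheta(\xi)\,e^{-|v|^2/(C\ep)} .
\end{equation}
Let $Z_0=|\Omega|^{-1}(2\pi\ep)^{d/2}(\det A)^{-1/2}$ be the Gaussian normalising constant. Integrating \eqref{laplace} gives $|Z-Z_0|\le C\vartheta\ep^{d/2}$. Moreover $Z\ge\ep^{d/2}/C$, because $\mu(B(\xi,\sqrt\ep))\ge\ep^{d/2}/C$ by convexity. Therefore
\begin{equation}\label{Z}
|\log(Z/Z_0)|\le C\vartheta,\qquad\rho\le C\ep^{-d/2}e^{-|v|^2/(C\ep)} .
\end{equation}

(i) The Gaussian in \eqref{laplace} is even in $v$, so $|\E_\rho[v\mid\xi]|\le C\sqrt\ep\,\vartheta$. Also $\E_\rho[|v|^2\mid\xi]\le C\ep\le C\sqrt\ep\,\vartheta$. Taylor's formula gives the claim for $\pi=\rho$. For general $\pi$ we use the weighted Pinsker inequality of \citet{BV}, which states that, for probability measures $p,k$ and measurable $\phi\ge0$,
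\[
\Big(\int\phi\,d|p-k|\Big)^2\le2\Big(1+\log\int e^{\phi^2}dk\Big)\KL(p|k).
\]
Apply it to the conditional laws of $x$ given $\xi$ under $\pi$ and $\rho$, with $\phi$ a small multiple of $|v|/\sqrt\ep$. By \eqref{Z}, the squared difference of the two conditional means of $F(x)$ is at most $C_F\,\ep$ times the conditional relative entropy. Integrating against $\bh\mu$ proves (i).

(ii) Let $\rho^*(x,\xi)=\rho(\xi,x)$. The functions $\log\bh$, $\log Z_0$ and $A$ are Lipschitz, so \eqref{Gam} and \eqref{Z} give $|\log(\rho/\rho^*)|\le C\ell^4\vartheta(\xi)$. The symmetric function $\rho_1=\min(\rho,\rho^*)$ thus satisfies
\[
0\le\rho-\rho_1\le C\ell^4\vartheta(\xi)\rho .
\]
Its marginals are $\bh-\zeta$ with $0\le\zeta\le C\vartheta$. Let $\rho_2=\zeta(x)\zeta(\xi)/\int_B\zeta\,d\mu$ when $x$ and $\xi$ lie in the same block $B$ and the denominator is positive, and let $\rho_2=0$ otherwise. Then $\rho'=\rho_1+\rho_2$ is a symmetric coupling. Since $\rho\ge\ep^{-d/2}/C$ on each $B\times B$,
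\[
\KL(\rho'|\rho)\le\iint\frac{(\rho'-\rho)^2}\rho\,d\mu\,d\mu\le C\|\vartheta\|^2+C\ep^{d/2}\sum_B\sup_B\vartheta^2\le C\|\vartheta\|^2 .
\]
For the last step, compare each term with the integral of $\vartheta^2$ over a ball of radius $\sqrt\ep$ centred in $B$. These balls have bounded overlap.
\end{proof}

\subsection{Consistency and stability of the discrete velocity}

Let $Y:\Omega\to\R^d$ be bounded and measurable, and let $\sigma=Y_\#(\bh\mu)$. A plan $\gamma$ lifts to the coupling $\gamma(x,Y(\xi))\bh(\xi)$, and its energy is the value at that coupling of
\[
\Ec(\pi)=\E_\pi\big[c(Tx,Y(\xi))+\ep\log(\pi/\bh(\xi))\big]+\frac\kappa2\|h_\pi\|^2 .
\]
Conversely, pushing a coupling forward by $Y$ preserves the cost and the height and does not increase the entropy. The lifts $\pi$ and $\pi^D$ of the entropic and debiased plans therefore minimise $\Ec$ and $\Ec-\Nc$ among all couplings. In the same way, the plan of $\OT_\ep(\sigma,\sigma)$ lifts to a symmetric coupling $\pi^S$, which minimises $\E_\pi[c(Y(x),Y(\xi))+\ep\log\pi]$ among symmetric couplings. The entropic and debiased velocities of \citet{BCFM} are $fJG$ and $fJG^D$, where
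\[
G=Y-\E_\pi[Tx\mid\xi],\qquad G^D=\E_{\pi^S}[Y(x)\mid\xi]-\E_{\pi^D}[Tx\mid\xi].
\]

\begin{proposition}\label{velocity}
Assume \eqref{range} and Assumption \ref{reg}, and let $e=Y-\nabla\bP$.
\begin{itemize}
\item[(i)] Each of $\|G-\kappa\nabla\bh\|$, $\|G^D-\kappa\nabla\bh\|$, $\|h_\pi-\bh\|$ and $\|h_{\pi^D}-\bh\|$ is at most $C(\omega+\|e\|)$.
\item[(ii)] For $\ep\le1/C$, $\ \|G-\kappa\nabla\bh\|+\|e\|+\delta\ge\ep^{3/4}/C$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The function
\[
\Gamma=\bP(x)-\bP(\xi)-\nabla\bP(\xi)\cdot v+(Tx-x)\cdot(\nabla\bP(x)-\nabla\bP(\xi))
\]
satisfies \eqref{Gam} with $A=D^2\bP$. Define $\tilde h$ by $\kappa\tilde h=\bP(x)+(Tx-x)\cdot\nabla\bP(x)-\frac12|Tx|^2$, so that $|\tilde h-\bh|\le C\delta$. Up to a function of $\xi$ alone,
\[
c(Tx,Y(\xi))=\Gamma-\kappa\tilde h(x)-(Tx-\xi)\cdot e(\xi).
\]
For any coupling $p$, with $\beta_p=\E_p[Tx-\xi\mid\xi]$, it follows that
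\[
\Ec(p)=\ep\KL(p|\rho)+\frac\kappa2\|h_p-\tilde h\|^2-\int e\cdot\beta_p\,\bh\,d\mu+\text{const}.
\]
Proposition \ref{gauss} (i) with $F=\Id$ gives $\|\beta_p\|^2\le C(\ep\KL(p|\rho)+\omega^2)$. Proposition \ref{self} gives $\Nc(h_p)-\Nc(\bh)\le C\ep\|h_p-\bh\|$, because $\bh\ge\lambda$ and
\[
\KL(h_p|\bh)\le\log\big(1+\|h_p-\bh\|^2/\lambda\big)\le C\|h_p-\bh\|.
\]
Take $p=\pi$ or $p=\pi^D$, and compare it with $\rho'$, whose height is $\bh$. In both cases,
\[
\ep\KL(p|\rho)+\frac\kappa2\|h_p-\tilde h\|^2\le C\omega^2+C\|e\|\big(\sqrt{\ep\KL(p|\rho)}+\omega\big)+C\ep\|h_p-\bh\| .
\]
By Young's inequality,
\begin{equation}\label{static}
\ep\KL(p|\rho)+\|h_p-\bh\|^2+\|\beta_p\|^2\le C(\omega^2+\|e\|^2).
\end{equation}
Since $G-\kappa\nabla\bh=e-\beta_\pi$, this proves all the claims except the one for $G^D$.

For $G^D$, let $\Gamma^S=\frac12|\nabla\bP(x)-\nabla\bP(\xi)|^2$. It satisfies \eqref{Gam} with $A=(D^2\bP)^2$, and we denote the associated coupling by $\rho^S$. For a symmetric coupling $p$, put $\beta^S_p=\E_p[\nabla\bP(x)-\nabla\bP(\xi)\mid\xi]$. The functional minimised by $\pi^S$ is
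\[
\ep\KL(p|\rho^S)-2\int e\cdot\beta^S_p\,\bh\,d\mu+\frac12\E_p|e(x)-e(\xi)|^2+\text{const},
\]
and its third term lies between $0$ and $C\|e\|^2$. Compare $\pi^S$ with the symmetric coupling of Proposition \ref{gauss} (ii), and use part (i) of that proposition with $F=\nabla\bP$. As above, we find $\|\beta^S_{\pi^S}\|\le C(\omega+\|e\|)$. We conclude from
\[
G^D-\kappa\nabla\bh=\beta^S_{\pi^S}+\E_{\pi^S}[e(x)\mid\xi]-\beta_{\pi^D}.
\]

(ii) We may assume that $\|e\|+\delta\le\ep^{3/4}$. Then \eqref{static} gives $\KL(\pi|\rho)\le C\sqrt\ep$ and $\|h_\pi-\bh\|\le C\ep^{3/4}$. Let $\phi=\exp(-r)$, so that $\|\phi\|\le C\ep^{1/4}$. Put $\Theta(s)=\exp(-s)-1+s\ge0$ and $U=r(x)-r(\xi)$. Then
\[
\E_\pi[\phi(\xi)\Theta(U)]=\int\phi\,(h_\pi-\bh)\,d\mu+\E_\pi[\phi(\xi)U].
\]
The function $r$ is concave on $\Omega$ and $\ep^{-1/2}$-Lipschitz, so $\E_\pi[U\mid\xi]\le(|\beta_\pi|+C\delta)/\sqrt\ep$. Hence
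\begin{equation}\label{jensen}
\E_\pi[\phi(\xi)\Theta(U)]\le C\ep+C\ep^{-1/4}(\|\beta_\pi\|+\delta).
\end{equation}
To bound the left side from below, let $S=\{r(\xi)\le1\}$ and $S_\alpha=S\cap\{|U|\le\alpha\}$, with $0<\alpha<1$. The probability $\pi(S)=\rho(S)$ is comparable to $\sqrt\ep$. A level set of $r$ is a convex surface, so its area inside a ball of radius $t$ is at most $Ct^{d-1}$. By \eqref{Z} and the coarea formula, $\rho(S_\alpha)\le C\alpha\sqrt\ep$. The variational formula for relative entropy, tested with $\log(1/\alpha)\mathbf 1_{S_\alpha}$, gives
\[
\pi(S_\alpha)\log(1/\alpha)\le\KL(\pi|\rho)+\rho(S_\alpha)/\alpha\le C\sqrt\ep .
\]
Fix $\alpha$ so small that $\pi(S_\alpha)\le\pi(S)/2$. On $S\setminus S_\alpha$, the product $\phi(\xi)\Theta(U)$ is bounded below by a positive constant. The left side of \eqref{jensen} is therefore at least $\sqrt\ep/C$, and $\|\beta_\pi\|+\delta\ge\ep^{3/4}/C$ for small $\ep$. Since $\beta_\pi=e-(G-\kappa\nabla\bh)$, the claim follows.
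\end{proof}

\subsection{Time stepping}

We call a solution of \eqref{swsg} \emph{regular} on $[0,t_*]$ if every $\bh_t$ satisfies Assumption \ref{reg} with the same $\lambda$, every $\X_t$ is a bimeasurable bijection of $\Omega$, and $t\mapsto\X_t$ is $C^{1,1}$ with values in $L^2(\mu)$. A lake at rest is an example. So is any smooth steady circular vortex in a disc that satisfies Assumption \ref{reg}.

The numerical state is a bounded measurable map $Y:\Omega\to\R^d$ of the initial labels, with geostrophic measure $Y_\#(\bh_0\mu)$. Let $V(Y)$ be the entropic or the debiased velocity of this measure, evaluated at $Y$. We advance by an explicit Runge--Kutta method with step $\tau\le1$,
\[
Y^{n,i}=Y^n+\tau\sum_{l<i}a_{il}V(Y^{n,l}),\qquad Y^{n+1}=Y^n+\tau\sum_ib_iV(Y^{n,i}),
\]
where $\theta_i=\sum_la_{il}\in[0,1]$ and $\sum_ib_i=1$. We set $p=2$ if $\sum_ib_i\theta_i=\frac12$, as for the Heun and RK4 methods, and $p=1$ otherwise. If $Y^0$ is constant on grid cells, so is every $Y^n$. We then recover the particle method of \citet{BCFM}, with the cell masses as particle weights. Let $h^n$ be the height computed from $Y^n$.

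\begin{theorem}[Fully discrete SWSG]\label{dynamic}
Consider a regular solution on $[0,t_*]$, assume \eqref{range}, and for $n\tau\le t_*$ set
\[
\mathrm{Err}_n=\|Y^n-\Y_{n\tau}\|+\|V(Y^n)-\partial_t\Y_{n\tau}\|+\|h^n-\bh_{n\tau}\| .
\]
There is a constant $C$, independent of $\ep$, $\delta$, $\tau$, $n$ and $Y^0$, with the following properties.
\begin{itemize}
\item[(i)] For both the entropic and the debiased scheme,
\[
\mathrm{Err}_n\le C\big(\ep^{3/4}+\delta+\tau^p+\|Y^0-\Y_0\|\big).
\]
\item[(ii)] For the entropic scheme and $\ep\le1/C$, $\ \mathrm{Err}_n+\delta\ge\ep^{3/4}/C$ at every step.
\end{itemize}
\end{theorem}

\begin{proof}
The map $Y\circ\X_t^{-1}$ pushes $\bh_t\mu$ to $Y_\#(\bh_0\mu)$, and composition with $\X_t$ is an isometry from $L^2(\bh_t\mu)$ to $L^2(\bh_0\mu)$. Also $\partial_t\Y_t=f\kappa J\nabla\bh_t\circ\X_t$. Proposition \ref{velocity} (i), applied to $Y\circ\X_t^{-1}$, therefore gives
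\begin{equation}\label{onesided}
\|V(Y)-\partial_t\Y_t\|\le C(\omega+\|Y-\Y_t\|)\qquad\text{for all $Y$ and all $t\in[0,t_*]$},
\end{equation}
and the same bound for the height. Put $e_n=\|Y^n-\Y_{n\tau}\|$. By \eqref{swsg}, $t\mapsto\partial_t\Y_t$ is $C^{1,1}$ with values in $L^2(\mu)$. The values $\Y_{(n+\theta_i)\tau}$ thus satisfy the stage equations, with $\partial_t\Y$ in place of $V$, up to $O(\tau^2)$. They satisfy the update equation up to $O(\tau^{p+1})$. Induction on $i$ using \eqref{onesided} gives $\|Y^{n,i}-\Y_{(n+\theta_i)\tau}\|\le C(e_n+\omega+\tau^2)$, and then
\[
e_{n+1}\le(1+C\tau)e_n+C\tau(\omega+\tau^p).
\]
The discrete Gr\"onwall lemma and \eqref{onesided} prove (i). Part (ii) is Proposition \ref{velocity} (ii) applied to $Y^n\circ\X_{n\tau}^{-1}$. It uses that $fJ$ is invertible, which holds in the physical case $d=2$ and is to be assumed for (ii) in other dimensions.
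\end{proof}

\begin{remark}
Estimate \eqref{onesided} is a discrete version of the mechanism behind weak--strong uniqueness for uniformly convex SG solutions \citep{FT}. Its constant does not involve the Lipschitz constant of $V$. This is why the time step need not be small compared with $\ep$ or $\delta$.
\end{remark}

\begin{remark}
Take $d=2$ and $\delta=\ep$, sample $\Y_0$ at one point per cell, and use Heun's method with $\tau\le\ep^{3/8}$. The error of the entropic scheme is then exactly of order $\ep^{3/4}$, for every regular solution. The proof traces this exponent to a layer of width $\sqrt\ep$ along the walls. It agrees with the slope $0.75$ reported for the initial velocity by \citet{BCFM}. Their experiments use a channel that is periodic in one direction, and a different loss, so they are not literally covered by the theorem. We make no claim of optimality for the debiased scheme.
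\end{remark}

\begin{thebibliography}{99}

\bibitem[{Baradat and Cherf(2026)}]{BC}
Baradat, A., Cherf, S., 2026. A convergence rate for the entropic JKO scheme. arXiv:2604.08283.

\bibitem[{Benamou et~al.(2025)}]{BCFM}
Benamou, J.-D., Cotter, C.~J., Francis, J.~J.~M., Malamut, H., 2025. Entropic approximations of the semigeostrophic shallow water equations. arXiv:2507.16415.

\bibitem[{Benamou et~al.(2024)}]{BCM}
Benamou, J.-D., Cotter, C.~J., Malamut, H., 2024. Entropic optimal transport solutions of the semigeostrophic equations. Journal of Computational Physics 500, 112745.

\bibitem[{Bolley and Villani(2005)}]{BV}
Bolley, F., Villani, C., 2005. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. Annales de la Facult\'e des Sciences de Toulouse 14~(3), 331--352.

\bibitem[{Bourne et~al.(2022)}]{bourne}
Bourne, D.~P., Egan, C.~P., Pelloni, B., Wilkinson, M., 2022. Semi-discrete optimal transport methods for the semi-geostrophic equations. Calculus of Variations and Partial Differential Equations 61.

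\bibitem[{Carlier et~al.(2017)}]{CDPS}
Carlier, G., Duval, V., Peyr\'e, G., Schmitzer, B., 2017. Convergence of entropic schemes for optimal transport and gradient flows. SIAM Journal on Mathematical Analysis 49~(2), 1385--1418.

\bibitem[{Carlier and Malamut(2024)}]{CM}
Carlier, G., Malamut, H., 2024. Well-posedness and convergence of entropic approximation of semi-geostrophic equations. arXiv:2404.17387.

\bibitem[{Cullen and Gangbo(2001)}]{CG}
Cullen, M., Gangbo, W., 2001. A variational approach for the 2-dimensional semi-geostrophic shallow water equations. Archive for Rational Mechanics and Analysis 156, 241--273.

\bibitem[{Delalande and M\'erigot(2023)}]{DM}
Delalande, A., M\'erigot, Q., 2023. Quantitative stability of optimal transport maps under variations of the target measure. Duke Mathematical Journal 172~(17), 3321--3357.

\bibitem[{Feldman and Tudorascu(2017)}]{FT}
Feldman, M., Tudorascu, A., 2017. The semi-geostrophic system: weak-strong uniqueness under uniform convexity. Calculus of Variations and Partial Differential Equations 56.

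\bibitem[{Feydy et~al.(2019)}]{feydy}
Feydy, J., S\'ejourn\'e, T., Vialard, F.-X., Amari, S., Trouv\'e, A., Peyr\'e, G., 2019. Interpolating between optimal transport and MMD using Sinkhorn divergences. Proceedings of Machine Learning Research 89, 2681--2690.

\bibitem[{Fradelizi et~al.(2016)}]{FMW}
Fradelizi, M., Madiman, M., Wang, L., 2016. Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII. Birkh\"auser, pp. 45--60.

\bibitem[{Gonz\'alez-Sanz et~al.(2026)}]{GMS}
Gonz\'alez-Sanz, A., Mordant, G., Sheng, S., 2026. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.

\bibitem[{Hoskins(1975)}]{hoskins}
Hoskins, B.~J., 1975. The geostrophic momentum approximation and the semi-geostrophic equations. Journal of the Atmospheric Sciences 32~(2), 233--242.

\bibitem[{Kato and Wang(2026)}]{KW}
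Kato, K., Wang, B., 2026. Stability of entropic maps with statistical applications. arXiv:2612.46993.

\bibitem[{Letrouit and Manole(2026)}]{LM}
Letrouit, C., Manole, T., 2026. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

\bibitem[{Malamut and Sylvestre(2025)}]{MS}
Malamut, H., Sylvestre, M., 2025. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. SIAM Journal on Mathematical Analysis 57.

\bibitem[{Mulcahy and Pal(2026)}]{MP}
Mulcahy, G., Pal, S., 2026. Diffusion approximations to Schr\"odinger bridges and the convergence of entropic potentials. arXiv:2609.22595.

\bibitem[{OpenAI(2026)}]{openai}
OpenAI, 2026. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math.

\bibitem[{Pal(2019)}]{pal}
Pal, S., 2019. On the difference between entropic cost and the optimal transport cost. arXiv:1905.12206.

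\bibitem[{Qiu and Xia(2015)}]{QX}
Qiu, G., Xia, C., 2015. A generalization of Reilly's formula and its applications to a new Heintze--Karcher type inequality. International Mathematics Research Notices 2015~(17), 7608--7619.

\bibitem[{Ruan(2026)}]{ruan}
Ruan, Y., 2026. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

\end{thebibliography}

\end{document}
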